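# A Short Proof of the Complex Matrix Rank-One Decomposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhang [6] proved that a complex Hermitian positive semidefinite matrix of rank $r$ is a sum of $r$ rank-one positive semidefinite matrices, on which each of two given Hermitian forms is constant. This paper gives a short proof of that theorem which uses only the spectral theorem. We take factors that are orthogonal for the first form, turn their phases to cancel the cross terms of the second, and add them up. The normalized sum is one vector of the decomposition, and induction supplies the others. The same argument proves the known versions for one real symmetric form and for four quaternion Hermitian forms.

**Keywords:** matrix rank-one decomposition, Hermitian form, constant diagonal, quaternion matrix.

**MSC subject classification:** 15A23, 15B57, 90C22.

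## 1 Introduction

Our purpose is to simplify the proof of the rank-one decomposition theorem of Huang and Zhang [6, Theorem 2.1], on which their treatment of the complex $\mathcal S$-lemma and of complex quadratic programming rests. Their proof starts from the decomposition of Sturm and Zhang [9], which equalizes one form. It then equalizes the second form by plane rotations, each found from a quadratic equation. The theorem is also equivalent to an older result of Parker [7] (see also Fillmore [3]): every complex square matrix is unitarily similar to a matrix with constant diagonal. The proofs of that result known to us use the convexity of the numerical range, a solution of the $2\times2$ case, or a rank reduction argument.

The proof below needs none of these. It rests on the observation that a Hermitian form is additive on a sum of vectors whose cross terms cancel. The spectral theorem removes the cross terms of one form and leaves the phases of the vectors free. These phases suffice to cancel the cross terms of the other form.

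The closest earlier argument that we know is the proof of the real $\mathcal S$-lemma by Ben-Tal and Nemirovski [1]. They diagonalize one form and sum the factors with random signs, which gives an equality for that form and an inequality for the other. We use phases, chosen one at a time, and obtain two equalities. Choosing a phase to cancel a single cross term is also an old device. It appears inside the rotations of [6] and in standard proofs of the Toeplitz–Hausdorff theorem. Splitting off one vector at a time is standard as well. Our contribution is the combination of these ideas, which we have not seen before. The theorems themselves are known.

Section 2 proves the theorem and compares the proof with earlier ones. Section 3 carries the argument over to real and quaternion matrices.

**Notation.** The superscripts $^{\mathrm T}$ and $^{\mathrm H}$ denote the transpose and the conjugate transpose, and $\mathcal H^n$ is the space of $n\times n$ complex Hermitian matrices. For Hermitian $C$ and $Z$ we put $C\bullet Z=\mathrm{Re}\,\mathrm{tr}(CZ)$, so that $C\bullet zz^{\mathrm H}=z^{\mathrm H}Cz$. We write $e$ for the all-ones vector in $\Re^r$. The spectral theorem states that for every Hermitian $M$ there is a unitary $U$ such that $U^{\mathrm H}MU$ is real and diagonal. In particular, a positive semidefinite matrix of rank $r$ equals $VV^{\mathrm H}$ for some $V$ with $r$ linearly independent columns.

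## 2 Decomposition of complex Hermitian PSD matrices

For a Hermitian matrix $C$ and vectors $v_1,\dots,v_r$, expanding the product gives

$$
\Big(\sum_{k=1}^r v_k\Big)^{\mathrm H}C\Big(\sum_{k=1}^r v_k\Big)=\sum_{k=1}^r v_k^{\mathrm H}Cv_k+2\sum_{k=2}^r\mathrm{Re}\,\big[(v_1+\dots+v_{k-1})^{\mathrm H}Cv_k\big].\tag{1}
$$

If $Z=\sum_k v_kv_k^{\mathrm H}$, then the first sum on the right is $C\bullet Z$. We shall make the second sum vanish for two matrices at once.

**Theorem 2.1 (Huang and Zhang [6])** *Let $A,B\in\mathcal H^n$, and let $Z\in\mathcal H^n$ be positive semidefinite of rank $r\ge1$. Then there are $z_1,\dots,z_r\in\mathbf C^n$ such that*

$$
Z=\sum_{j=1}^r z_jz_j^{\mathrm H},\qquad z_j^{\mathrm H}Az_j=\frac{A\bullet Z}{r},\qquad z_j^{\mathrm H}Bz_j=\frac{B\bullet Z}{r},\qquad j=1,\dots,r.
$$

**Proof.** Write $Z=VV^{\mathrm H}$ with $V=[v_1,\dots,v_r]$. Replacing $V$ by $VU$ for a suitable unitary $U$, we may assume that $V^{\mathrm H}AV$ is diagonal. For $k=2,\dots,r$ in turn, multiply $v_k$ by a complex number of modulus one so that

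$$
\mathrm{Re}\,\big[(v_1+\dots+v_{k-1})^{\mathrm H}Bv_k\big]=0.\tag{2}
$$

This leaves $VV^{\mathrm H}$ and the diagonal matrix $V^{\mathrm H}AV$ unchanged. Hence the last sum in (1) vanishes for both $C=A$ and $C=B$, and

$$
z_1=\frac{v_1+\dots+v_r}{\sqrt r}\quad\text{satisfies}\quad z_1^{\mathrm H}Cz_1=\frac{C\bullet Z}{r},\qquad C\in\{A,B\}.
$$

The remainder

$$
Z'=Z-z_1z_1^{\mathrm H}=V\Big(I-\frac{ee^{\mathrm T}}{r}\Big)V^{\mathrm H}\tag{3}
$$

is positive semidefinite of rank $r-1$, since the middle factor is an orthogonal projector of rank $r-1$ and $V$ has independent columns. If $r=1$, we are done. Otherwise $C\bullet Z'/(r-1)=C\bullet Z/r$ for $C\in\{A,B\}$, so induction on $r$, applied to $Z'$, gives $z_2,\dots,z_r$. $\square$

The multiplier in (2) is explicit. If $\beta$ is the current value of the bracket, take $i\bar\beta/|\beta|$, or $1$ when $\beta=0$. Condition (2) involves only $v_1,\dots,v_k$, so later choices do not disturb it.

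Parker's theorem follows at once.

**Corollary 2.2 (Parker [7])** *For every complex $n\times n$ matrix $M$ there is a unitary $U$ such that all diagonal entries of $U^{\mathrm H}MU$ equal $(\mathrm{tr}\,M)/n$.*

**Proof.** Write $M=A+iB$ with $A,B\in\mathcal H^n$, apply Theorem 2.1 to $Z=I$, and put $U=[z_1,\dots,z_n]$. $\square$

Conversely, Corollary 2.2 applied to $V^{\mathrm H}(A+iB)V$ gives Theorem 2.1, with the columns of $VU$ as the $z_j$. The proof above should therefore be compared with the proofs of both statements. We know of four kinds, and each has a step that is absent here.

- **Two rounds of rotations** [6]. The theorem for one form is proved first. A second induction then selects two vectors whose values lie on opposite sides of the target, solves a quadratic equation, and checks that the resulting rotation preserves the first form.
- **Convexity** (see [3] and [2, Section 2.4]). There is a single induction, as here, but each vector is supplied by the Toeplitz–Hausdorff theorem. That theorem contains the difficulty and needs its own proof.
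- **Reduction to order two** (see [5, Section 2.2] and [11, Appendix B]). The $2\times2$ problem is solved first. A further argument, by compactness or by iteration, passes to general order.
- **Rank reduction** (see [8] and [6, Section 5]). Each vector comes from a rank-one positive semidefinite solution of three linear equations. Its existence requires a second descent on the rank, by a dimension count and a move to the boundary of the cone.

In our proof these steps are replaced by (2), which only asks that one complex number be turned onto the imaginary axis. The target values play no part in the construction of $z_1$. They come out of (1) automatically. The gain is in the argument and not in the running time: the construction diagonalizes a matrix for each vector it extracts, which the rotation method avoids.

## 3 Decomposition of real and quaternion PSD matrices

Sturm and Zhang [9] equalize one form over the reals. He, Jiang and Zhu [4] equalize four forms over the quaternions, by successive rounds of rotations. The proof of Theorem 2.1 covers both results.

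Let $\mathbf F$ be the reals, the complex numbers or the quaternions, and let $d=1,2,4$ respectively be its real dimension. Scalars multiply vectors on the right. The spectral theorem holds over $\mathbf F$ as stated in Section 1; see [10] for the quaternion case. The identity $C\bullet zz^{\mathrm H}=z^{\mathrm H}Cz$ and the expansion (1) also remain valid, because $\mathrm{Re}(ab)=\mathrm{Re}(ba)$ and $\mathrm{Re}\,\bar a=\mathrm{Re}\,a$.

**Theorem 3.1 ([9], [6], [4])** *Let $A_1,\dots,A_d$ and $Z$ be $n\times n$ Hermitian matrices over $\mathbf F$, with $Z$ positive semidefinite of rank $r\ge1$. Then there are $z_1,\dots,z_r\in\mathbf F^n$ such that*

$$
Z=\sum_{j=1}^r z_jz_j^{\mathrm H},\qquad z_j^{\mathrm H}A_lz_j=\frac{A_l\bullet Z}{r},\qquad j=1,\dots,r,\quad l=1,\dots,d.
$$

**Proof.** Write $Z=VV^{\mathrm H}$ with $V=[v_1,\dots,v_r]$ and $V^{\mathrm H}A_1V$ diagonal. For $k=2,\dots,r$ in turn, replace $v_k$ by $v_kw$, where $w\in\mathbf F$ satisfies $|w|=1$ and

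$$
\mathrm{Re}\,\big[(v_1+\dots+v_{k-1})^{\mathrm H}A_lv_kw\big]=0,\qquad l=2,\dots,d.
$$

Such a $w$ exists, since these are $d-1$ homogeneous linear equations in its $d$ real coordinates. (The same count is used for the rotations in [4].) We still have $Z=VV^{\mathrm H}$, and $V^{\mathrm H}A_1V$ is still diagonal. By (1), the vector $z_1=Ve/\sqrt r$ satisfies $z_1^{\mathrm H}A_lz_1=A_l\bullet Z/r$ for every $l$. By (3), the remainder $Z'$ is positive semidefinite of rank $r-1$, and $A_l\bullet Z'=(r-1)(A_l\bullet Z)/r$. Induction completes the proof. $\square$

The proof explains the number $d$: diagonalization handles one form, and the unit scalars handle $d-1$ more. For completeness, we check that this number cannot be raised. The complex case with $r=2$ is a familiar example; see [2, Remark 16].

**Proposition 3.2** *For each $\mathbf F$ and each $r\ge2$, there are $d+1$ Hermitian matrices for which the conclusion of Theorem 3.1 fails with $Z=I_r$.*

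**Proof.** Let $c_1,\dots,c_d$ be a real basis of $\mathbf F$. Consider the Hermitian forms $|x_1|^2$ and $\mathrm{Re}(\bar x_1c_lx_2)$, $l=1,\dots,d$, on $\mathbf F^r$. Their matrices have traces $1,0,\dots,0$. Every vector $x$ in an equalizing decomposition of $I_r$ would therefore satisfy $|x_1|^2=1/r$ and, by linearity, $\mathrm{Re}(\bar x_1cx_2)=0$ for all $c\in\mathbf F$. Taking $c=x_1\bar x_2$ gives $x_2=0$. The $(2,2)$ entry of $I_r$ would then be zero, a contradiction. $\square$
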